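# CONVERGENCE FROM A RANDOM START OF ALTERNATING PROJECTIONS FOR SYMMETRIC NONNEGATIVE MATRICES WITH NEAR-SEMICIRCULAR SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orsi's alternating projection algorithm for the symmetric nonnegative inverse eigenvalue problem is known to have a fixed point among its limit points, but this point need not be a solution. We prove that, for large $n$ and with overwhelming probability over the algorithm's random starting matrix, the whole sequence converges linearly to a solution. This holds simultaneously for all lists that have nonnegative sum and lie within Euclidean distance $n^\beta$ of the starting spectrum, where $\beta<5/9$ is fixed. In this region the algorithm therefore solves every solvable problem, including those with zero trace. On Orsi's randomly generated symmetric test problems, the number of iterations needed for a fixed tolerance stays bounded as $n\to\infty$, again with overwhelming probability.

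**Key words.** inverse eigenvalue problem, nonnegative matrices, alternating projections, random initialization, local semicircle law

**AMS subject classifications.** 15B48, 60B20, 65F18

## 1. Introduction.

Let $\lambda_1\ge\dots\ge\lambda_n$ be real numbers with sum $s$. The *symmetric nonnegative inverse eigenvalue problem* (SNIEP) asks for a symmetric matrix that has these eigenvalues and no negative entries. A solution can exist only if $s\ge0$.

The algorithm of Orsi [9] starts from a random matrix and projects alternately onto the symmetric matrices with spectrum $\lambda$ and onto the nonnegative ones. Its main convergence theorem [9, Theorem 5.6] says that some limit point is a fixed point, and that all limit points are solutions if the residual tends to zero. Convergence to a solution is proved only near a positive solution [9, Theorem 5.7]. In the experiments of [9, Table 6.1], however, every randomly generated problem was solved, and the iteration count fell as $n$ grew.

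Much more is now known about nonconvex alternating projections. They converge linearly near transversal intersections [6], [3], and local convergence at tangential intersections is treated in [8]. The results of [14] and [7] give convergence of whole sequences under regularity assumptions, but the limit may be infeasible. Likewise, the general global guarantee for the Newton-type SNIEP method of [13] is stationarity of accumulation points. Convergence to a solution from a random start has been proved for alternating projections in phase retrieval [11], [12]. We know of no such result for the algorithm of [9].

In this paper we prove one, without modifying the algorithm. Let $\mu$ be the spectrum of the random starting matrix and fix $\beta<5/9$. Theorem 4.3 shows that, with overwhelming probability as $n\to\infty$, the iterates converge linearly to a solution for every list with
$$
\sum_{a\ge2}(\lambda_a-\mu_a)^2\le n^{2\beta},\qquad \lambda_1\ge\mu_1-n^\beta,\qquad s\ge0 .
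$$
Solvability is part of the conclusion, and repeated eigenvalues are allowed. The hyperplane $s=0$ lies at distance of order $\sqrt n$ from $\mu$, so the theorem reaches the boundary of the set of solvable problems. On that hyperplane no solution is positive or transversal, since $-I$ is normal to both sets.

Closer to $\mu$, the rate improves with $n$ (Theorem 4.1). For the random test problems of [9, Table 6.1] and large $n$, tolerance $\epsilon$ is reached with overwhelming probability within $2+6\log(1/\epsilon)/\log n$ iterations.

Section 2 recalls the algorithm and introduces a norm that controls both projections. Section 3 estimates this norm at a random matrix. Section 4 contains the convergence results.

**Notation.** $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_2$. The sum and the maximum of the absolute values of the entries are $\|\cdot\|_1$ and $\|\cdot\|_{\max}$. The vector $\lambda(A)$ lists the eigenvalues of $A$ in decreasing order. We write $A_+$ and $A_-=A_+-A$ for the entrywise positive and negative parts, and $A^\circ=A-(\operatorname{tr}A/n)I$. Constants $c,C>0$ do not depend on $n$, which is always assumed large.

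## 2. Projections.

Let $\Lambda=\operatorname{diag}(\lambda)$. Given a nonnegative $Y_0\in\mathcal S^n$, the algorithm of [9] repeats the following steps for $k=0,1,\dots$.

1. Write $Y_k=V_k\operatorname{diag}(\lambda(Y_k))V_k^T$ with $V_k$ orthogonal.
2. Set $X_{k+1}=V_k\Lambda V_k^T$.
3. Set $Y_{k+1}=(X_{k+1})_+$.

A *run* is any infinite sequence obtained in this way, in exact arithmetic and with any choice of the $V_k$. Put
$$
N_k=(X_k)_-,\qquad r_k=\|N_k\|,\qquad D_k=X_{k+1}-Y_k .
$$
Then $\|D_k\|=\|\lambda-\lambda(Y_k)\|$, and the stopping test of [9] is $r_k<\epsilon$.

The correction $D_k$ commutes with $Y_k$, whereas $N_k$ will turn out to be sparse. The following norm measures the part of a matrix that nearly commutes with another.

DEFINITION 2.1. *Let $A\in\mathcal S^n$ have eigenvalues $\alpha_a$ and orthonormal eigenvectors $u_a$. For $h>0$ and $S\in\mathcal S^n$, put*
$$
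|S|_{A,h}^2=\sum_{a,b}\frac{(u_a^TSu_b)^2}{1+(\alpha_a-\alpha_b)^2/h^2}.
$$

Equivalently, $|S|_{A,h}=\|T_AS\|$, where $T_A$ is the inverse of $S\mapsto S+\mathrm ih^{-1}[A,S]$ on $\mathbb C^{n\times n}$. The map $T_A$ does not increase the Frobenius norm. Similar weights are combined with local laws in the work [5] on graph matching.

LEMMA 2.2. *Let $A,B,S\in\mathcal S^n$.*

(a) $|S|_{B,h}\le|S|_{A,h}+\dfrac2h\min\{\|A-B\|_2\,|S|_{A,h},\ \|A-B\|\,\|S\|_2\}$.

(b) *If $D$ is diagonal in an orthonormal eigenbasis of $A$, then $|\langle S,D\rangle|\le|S|_{A,h}\|D\|$.*

(c) $\|\lambda(A+S)-\lambda(A)\|\le\max_{0\le\tau\le1}|S|_{A+\tau S,h}\le\|S\|$.

*Proof.* The resolvent identity gives $T_BS-T_AS=\mathrm ih^{-1}T_B[A-B,T_AS]$. Also $\|T_AS\|_2\le\|S\|_2$, because
$$
T_AS=\int_0^\infty e^{-\tau}e^{-\mathrm i\tau A/h}Se^{\mathrm i\tau A/h}\,d\tau .
$$
These two facts give (a). Part (b) follows from Cauchy–Schwarz and the terms $a=b$ in the definition.

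For (c), Rellich's theorem provides analytic eigenvalues and orthonormal eigenvectors $u_a(\tau)$ of $A+\tau S$. The derivatives of the eigenvalues are $u_a(\tau)^TSu_a(\tau)$, and they form a vector of norm at most $|S|_{A+\tau S,h}$. Integrate, and note that sorting two vectors does not increase their distance. □

## 3. Random starting points.

Fix an increasing bi-Lipschitz function $\varphi:[0,1]\to[0,\infty)$. Throughout, $Y$ is the symmetric matrix with
$$
Y_{ij}=\varphi(U_{ij}),
$$
where the $U_{ij}=U_{ji}$, $i\le j$, are independent and uniform on $[0,1]$. The choice in [9] is $\varphi(u)=u$. We write $\mu=\lambda(Y)$ and
$$
\Omega_\eta=\{(i,j):U_{ij}\le\eta^2\}.
$$
Outside $\Omega_\eta$ we have $Y_{ij}\ge c\eta^2$.

An event has *overwhelming probability* if its complement has probability $O(n^{-p})$ for every $p$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for every $\varepsilon>0$ the inequality $|\xi|\le n^\varepsilon\zeta$ has overwhelming probability. If $\xi$ and $\zeta$ depend on a parameter, the inequality must hold simultaneously for all its values.

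### 3.1. Known estimates.

Let $W\in\mathcal S^n$ have independent, identically distributed, uniformly bounded entries on and above the diagonal. Their law may depend on $n$, but their mean $m$ and standard deviation $\sigma$ are bounded below by positive constants. Let $\alpha=\lambda(W)$, with orthonormal eigenvectors $u_a$, and put $G(z)=(W/(\sigma\sqrt n)-z)^{-1}$.

Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law on $[-2,2]$. Define $\gamma_0=2>\dots>\gamma_n=-2$ by giving each $[\gamma_a,\gamma_{a-1}]$ mass $1/n$. The length of this interval is of order $n^{-2/3}\min\{a,n+1-a\}^{-1/3}$.

By [4, Theorems 2.9, 2.13, and 2.16], for $z=x+\mathrm iy$ with $|x|\le3$ and $0<y\le3$, and with a suitable sign of $u_1$,
$$
\|G(z)-m_{\rm sc}(z)I\|_{\max}\prec\frac1{\sqrt n}+\sqrt{\frac{\operatorname{Im}m_{\rm sc}(z)}{ny}}+\frac1{ny},\tag{3.1}
$$
$$
|\alpha_a/(\sigma\sqrt n)-\gamma_a|\prec\gamma_{a-1}-\gamma_a\qquad(2\le a\le n),\tag{3.2}
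$$
$$
\max_i|u_1(i)-n^{-1/2}|\prec n^{-1}.\tag{3.3}
$$
Here $|m_{\rm sc}|\le1$ and $\operatorname{Im}m_{\rm sc}(z)\le C(||x|-2|+y)^{1/2}$. We also have
$$
\alpha_1=mn+O_\prec(1).\tag{3.4}
$$
Indeed, let $v=n^{-1/2}(1,\dots,1)^T$ and $w=Wv-mnv$. Hoeffding's inequality gives $\|w\|\prec\sqrt n$ and $v^Tw\prec1$. Now apply (3.3) to $(\alpha_1-mn)v^Tu_1=w^Tu_1$.

Finally, let $Z_j$ be independent Hermitian matrices of order at most $n^2$ with $\|Z_j\|_2\le L$. The matrix Chernoff and Bernstein inequalities [10] give
$$
\Big\|\sum Z_j\Big\|_2\prec
\begin{cases}
\|\sum\mathbb EZ_j\|_2+L&\text{if the $Z_j$ are positive semidefinite},\\
\|\sum\mathbb EZ_j^2\|_2^{1/2}+L&\text{if the $Z_j$ have mean zero}.
\end{cases}\tag{3.5}
$$

### 3.2. An uncertainty principle.

In this subsection $\eta=n^{-\delta}$ for a fixed $0<\delta\le1/5$, and $h=\eta\sqrt n$. We show that certain sparse matrices are far from commuting with $Y$. The use of such a principle to control alternating projections goes back to [2], and the random sampling bound in Lemma 3.2 is of a kind familiar from matrix completion [1].

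LEMMA 3.1. *Simultaneously for all $S\in\mathcal S^n$,*
$$
|S|_{W,h}^2\prec\eta\|S\|^2+\|S\|_1^2/n .
$$

*Proof.* By (3.3), the terms with $a=1$ or $b=1$ contribute at most $2\|Su_1\|^2\le C\|S\|_1^2/n$.

Put $f(u)=(1+u^2/h^2)^{-1}$ and $F_x=f(W-xI)$. If $|x-\alpha_a|\le h$, then $f(\alpha_a-x)f(\alpha_b-x)\ge f(\alpha_a-\alpha_b)/6$. By (3.2), the remaining terms therefore contribute at most
$$
\frac3h\int_{|x|\le3\sigma\sqrt n}\operatorname{tr}(F_xSF_xS)\,dx .
$$
We have $F_x=(\eta/\sigma)\operatorname{Im}G((x+\mathrm ih)/(\sigma\sqrt n))$. So (3.1) gives $F_x=c_xI+Z_x$ with $0\le c_x\le C\eta$ and $\|Z_x\|_{\max}\prec\sqrt{\eta/n}$. Hence
$$
\begin{aligned}
\operatorname{tr}(F_xSF_xS)&=\operatorname{tr}(Z_xSZ_xS)+2c_x\operatorname{tr}(F_xS^2)-c_x^2\|S\|^2\\
&\prec(\eta/n)\|S\|_1^2+\eta\operatorname{tr}(F_xS^2).
\end{aligned}
$$
Integrate, using $\int_{\mathbb R}F_x\,dx=\pi hI$. □

LEMMA 3.2. *Fix $C_0>0$. The bound $|S|_{Y,h}\prec\sqrt\eta\,\|S\|$ holds simultaneously for*

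(a) *all $S\in\mathcal S^n$ with at most $C_0\eta n$ nonzero entries outside $\Omega_\eta$;*

(b) *all diagonal $S$ with trace zero.*

*Proof.* (a) Lemma 3.1 and Cauchy–Schwarz handle the part of $S$ outside $\Omega_\eta$. So assume that $S$ is supported in $\Omega_\eta$.

We first remove the dependence between $Y$ and $\Omega_\eta$. Replace each $U_{ij}\le\eta^2$ by a fresh uniform variable on $(\eta^2,1]$, preserving symmetry, and apply $\varphi$. The resulting matrix has independent, identically distributed entries and is independent of $\Omega_\eta$. Subtract a constant from all its entries to restore the mean of $Y_{11}$, and call the result $W$. Then $W$ satisfies the assumptions of section 3.1.

The entries of $W-Y$ are independent up to symmetry, bounded and centered, with variance at most $C\eta^2$. Thus $\|W-Y\|_2\prec h$ by (3.5), and Lemma 2.2(a) gives $|S|_{Y,h}\prec|S|_{W,h}$.

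Let $E_{ij}$, $i\le j$, be the standard orthonormal basis of $\mathcal S^n$, and regard $w_{ij}=T_WE_{ij}$ as a vector in $\mathbb C^{n^2}$. The supremum of $|S|_{W,h}^2/\|S\|^2$ over $S$ supported in $\Omega_\eta$ is the operator norm of
$$
\sum_{i\le j}\mathbf 1_{\{(i,j)\in\Omega_\eta\}}\,w_{ij}w_{ij}^* .
$$
Conditionally on $W$, the summands are independent, and the expected sum has norm at most $\eta^2$. Lemma 3.1 gives $\|w_{ij}\|^2\prec\eta$. By (3.5), the sum has norm $O_\prec(\eta)$.

(b) Let $\|S\|=1$, and let $S'$ retain the entries of modulus greater than $(\eta n)^{-1/2}$. There are at most $\eta n$ of them, so $|S'|_{Y,h}\prec\sqrt\eta$ and $|\operatorname{tr}S'|\le\sqrt{\eta n}$. The matrix $S-S'$ is therefore within $\sqrt\eta$ of its traceless part, which lies in
$$
\mathcal K=\{Z\text{ diagonal}:\operatorname{tr}Z=0,\ \|Z\|\le1,\ \|Z\|_2\le2(\eta n)^{-1/2}\}.
$$
It suffices to prove $|Z|_{Y,h}\prec\sqrt\eta$ on a $\sqrt\eta$-net of $\mathcal K$. There is such a net with at most $n^n$ points.

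Fix $Z\in\mathcal K$. The law of $Y$ is invariant under simultaneous permutations of rows and columns, and $\sum_{i\ne j}Z_{ii}Z_{jj}=-\|Z\|^2$. Consequently
$$
\mathbb E|Z|_{Y,h}^2=\big(\mathbb E\|T_YE_{11}\|^2-\mathbb E\langle T_YE_{11},T_YE_{22}\rangle\big)\|Z\|^2
\le2\,\mathbb E|E_{11}|_{Y,h}^2\prec\eta ,
$$
by Lemma 3.1 and the bound $|E_{11}|_{Y,h}\le1$.

By Lemma 2.2(a), $|Z|_{Y,h}$ is a Lipschitz function of $Y$ with constant $4\eta^{-3/2}/n$. In turn, $Y$ is a $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration shows that $|Z|_{Y,h}$ exceeds its mean by $\sqrt\eta$ with probability at most $\exp(-c\eta^4n^2)\le\exp(-cn^{6/5})$. A union bound over the net finishes the proof. □

### 3.3. Spectral projections.

From now on the $u_a$ are eigenvectors of $Y$, and $m,\sigma,G$ refer to $Y$. The next lemma controls the entries of the first iterate.

LEMMA 3.3. *For an interval of integers $J\subset\{2,\dots,n\}$, let $P_J=\sum_{a\in J}u_au_a^T$. Simultaneously for all $J$,*
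$$
\|P_J^\circ\|_{\max}\prec\sqrt{|J|}/n .
$$

*Proof.* Let $J=\{a,\dots,b\}$ and $L=\gamma_{a-1}-\gamma_b$. Let $\Delta\ge L/2$ be the largest distance from a point of $[\gamma_b,\gamma_{a-1}]$ to $\{-2,2\}$. The form of the semicircle density gives
$$
cL\sqrt\Delta\le|J|/n\le CL .
$$
In particular, $L\le C(|J|/n)^{2/3}$.

Put $\nu_j=\mu_j/(\sigma\sqrt n)$. Choose $x_1\in[\nu_b-1/n,\nu_b]$ and $x_2\in[\nu_a,\nu_a+1/n]$ at distance at least $n^{-3}$ from every $\nu_j$. Let $P$ be the spectral projection for the $\nu_j$ in $[x_1,x_2]$. In the semidefinite order,
$$
0\preceq P-P_J\preceq\tfrac2n\operatorname{Im}\big(G(\nu_a+\mathrm i/n)+G(\nu_b+\mathrm i/n)\big).
$$
So $\|P-P_J\|_{\max}\prec1/n$ by (3.1).

Now $P^\circ=-\frac1{2\pi\mathrm i}\oint G(z)^\circ\,dz$, where the contour is the rectangle with vertices $x_j\pm\mathrm iL/2$. By (3.2), its width is $O_\prec(L)$, and on its upper half
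$$
\operatorname{Im}m_{\rm sc}\prec\sqrt\Delta\le C|J|/(nL).
$$
The right side of (3.1) also bounds $\|G^\circ\|_{\max}$, and the lower half follows by conjugation. Use this bound for $|y|\ge n^{-4}$, and use $\|G\|_2\le n^3$ on the rest of the contour. Integration gives
$$
\|P^\circ\|_{\max}\prec\frac L{\sqrt n}+\sqrt{\frac{|J|}{nL}}\sqrt{\frac Ln}+\frac1n\le C\frac{\sqrt{|J|}}n .\qquad\square
$$

## 4. Convergence.

We first treat lists at distance less than $\sqrt n$ from $\mu$. Beyond this scale almost all diagonal entries of the iterates may be negative, and a different argument is needed.

### 4.1. Fast convergence.

THEOREM 4.1. *Fix $0<\beta<1/2$ and $0<\varepsilon<(1-2\beta)/10$, and put $q=n^{\varepsilon-(1-2\beta)/10}$. With overwhelming probability, the following holds for all ordered lists $\lambda$ and all nonnegative $Y_0\in\mathcal S^n$ with $\|\lambda-\mu\|\le n^\beta$ and $\|Y_0-Y\|\le n^\beta$. Every run converges to a solution $X_\infty$, and*
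$$
r_1\le2n^\beta q,\qquad r_{k+1}\le q^2r_k,\qquad\|X_k-X_\infty\|\le2r_k .
$$

*Proof.* Put $R=n^\beta$, $\eta=(R^2/n)^{1/5}$, and $h=\eta\sqrt n\ge R$. Let $\mathcal B$ be the Frobenius ball of radius $4R$ about $Y$. A matrix in $\mathcal B$ has at most $CR^2/\eta^4=C\eta n$ negative entries outside $\Omega_\eta$. Lemmas 3.2(a) and 2.2(a) therefore give
$$
|X_-|_{Z,h}\le q\|X_-\|\qquad\text{for all }X,Z\in\mathcal B .
$$
Also $\|X_+-Y\|\le\|X-Y\|$, because $Y$ is nonnegative.

We have $\|D_0\|\le2R$, so $Y_0,X_1\in\mathcal B$. Suppose the iterates up to $X_{k+1}$ lie in $\mathcal B$. Then so does $Y_{k+1}$. Since $\langle N_{k+1},Y_k\rangle\ge0$, parts (b) and (c) of Lemma 2.2 give
$$
r_{k+1}^2=-\langle N_{k+1},Y_k+D_k\rangle\le qr_{k+1}\|D_k\|,\qquad\|D_{k+1}\|\le qr_{k+1}.
$$
As $q\le1/2$,
$$
\|X_{k+2}-Y\|\le R+\sum_{j\le k+1}\|D_j\|\le R+\frac{2R}{1-q^2}\le4R .
$$
By induction these estimates hold for all $k$. Finally, $\|X_{k+1}-X_k\|\le(1+q)r_k$. Summing gives convergence and the last bound. The limit has spectrum $\lambda$ and zero negative part. □

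The theorem fails for $\beta>1/2$, since lists with negative sum are then allowed. For comparison, the proof of [9, Theorem 5.7] gives one-step convergence from a ball of nonnegative matrices. About a matrix with uniform entries, such a ball typically has radius $O(n^{-2})$.

### 4.2. A deterministic criterion.

The next result uses no randomness. Its exponents are chosen for convenience. The bound on the length of the trajectory follows the Łojasiewicz method, as used in [8], but requires an inequality with explicit dependence on $n$.

THEOREM 4.2. *Fix $\Gamma\ge1$ and $0<\kappa\le10^{-3}$. Put $\theta=n^{-\kappa}$, $h=\theta^3\sqrt n$, and $h_0=n^{1/3}$. Suppose that $s\ge0$ and that the first iterate of a run satisfies the following conditions, for some symmetric set $\Omega$ of positions.*

(H1) *$-\Gamma\le(X_1)_{ii}\le\Gamma(1+s/n)$ for all $i$, and the off-diagonal part of $N_1$ has norm at most $\theta^{100}\sqrt n$.*

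(H2) *$(X_1)_{ij}\ge\theta^7$ for all off-diagonal $(i,j)\notin\Omega$.*

(H3) *$|S|_{X_1,h}\le\theta\|S\|$ for all traceless $S\in\mathcal S^n$ with at most $\theta^3n$ nonzero off-diagonal entries outside $\Omega$.*

(H4) *$|S|_{X_1,h_0}\le\theta^{100}\|S\|$ for all traceless diagonal $S$.*

*If $n\ge n_0(\Gamma,\kappa)$, then the run converges to a solution. Moreover, with $c=c(\Gamma)>0$,*
$$
r_{k+1}^2\le\Big(1-c\max\Big\{\frac1n,\ \frac{s^2}{(n+s)^2}\Big\}\Big)r_k^2,\qquad\|X_{k+1}-X_k\|\le2r_k\qquad(k\ge1).\tag{4.1}
$$

*Proof.* For $k\ge1$ put
$$
t_k=\operatorname{tr}N_k/n,\qquad g_k=\|N_k^\circ\|,\qquad\xi_k=\|D_k^\circ\|,\qquad\rho_k=r_k/\sqrt n .
$$
Let $\xi_0$ be the norm of the off-diagonal part of $N_1$. All the $X_k$ have the same trace, so
$$
X_{k+1}=X_k+N_k^\circ+D_k^\circ=Y_k-t_kI+D_k^\circ .\tag{4.2}
$$
Since $r_k^2=nt_k^2+g_k^2$,
$$
\xi_k=\|\lambda(X_k+N_k^\circ)-\lambda(X_k)\|\le g_k,\qquad r_{k+1}^2\le\|D_k\|^2=r_k^2-g_k^2+\xi_k^2 .\tag{4.3}
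$$
In particular, $\|X_{k+1}-X_k\|\le2g_k\le2r_k$ and $0\le t_k\le\rho_k\le\rho_1\le2\Gamma$.

Let $F_1$ be the diagonal part of $N_1$, and let $F_k=(Y_{k-1}-t_{k-1}I)_-$ for $k\ge2$. Each $F_k$ is diagonal with entries in $[0,2\Gamma]$. Taking negative parts is $1$-Lipschitz, so
$$
\|N_k-F_k\|\le\xi_{k-1},\qquad\|N_k^\circ\|_2\le2\Gamma+\xi_{k-1}.\tag{4.4}
$$

*Step 1: the first iterations.* Let $K=\lceil\theta^{-36}\rceil$. For $k\le K$ and $0\le\tau\le1$ we have $\|X_k+\tau F_k^\circ-X_1\|\le CK\sqrt n$. Apply Lemma 2.2(c), the second bound of Lemma 2.2(a), and (H4). With (4.4), they give
$$
\begin{aligned}
\xi_k&\le\xi_{k-1}+\|\lambda(X_k+F_k^\circ)-\lambda(X_k)\|\\
&\le\xi_{k-1}+C\theta^{100}\sqrt n+CK\sqrt n/h_0\\
&\le\xi_{k-1}+C\theta^{100}\sqrt n .
\end{aligned}
$$
Summing twice, and then using (4.2) and (4.4), we obtain
$$
\sum_{j=0}^K\xi_j\le C\theta^{28}\sqrt n,\qquad\|X_k-X_1\|_2\le C\theta^{28}\sqrt n\quad(k\le K+1).\tag{4.5}
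$$

*Step 2: decrease of the residual.* Call $k$ *good* if
$$
\sum_{j=0}^{k-1}\xi_j\le\theta^9\sqrt n\qquad\text{and}\qquad\|X_k-X_1\|_2\le h .
$$
Let $k$ be good. Off the diagonal, (4.2) gives $X_k\ge X_1+\sum_{j=1}^{k-1}D_j^\circ$ entrywise. By (H2), at most $(\theta^9\sqrt n/\theta^7)^2=\theta^4n$ off-diagonal entries of $X_k$ outside $\Omega$ are negative. Thus (H3) applies to $N_k^\circ$. Also $\|N_k^\circ\|_2\le h$ by (4.4). Lemma 2.2(a), (c) and (4.3) now yield
$$
\xi_k\le5\theta g_k,\qquad r_{k+1}^2\le r_k^2-g_k^2/2 .\tag{4.6}
$$

We next bound $g_k$ from below. Let $p$ be the number of nonnegative diagonal entries of $X_k$, and put $\psi=\sqrt{p/n}$. As $s\ge0$, we have $p\ge1$. Cauchy–Schwarz gives $nt_k^2\le(1-\psi^2)r_k^2$, that is, $g_k\ge\psi r_k$.

By (4.2), $(Y_{j+1})_{ii}\le(Y_j)_{ii}+|(D_j^\circ)_{ii}|$. Summing over $1\le j<k$ and over these $p$ positions gives
$$
s+nt_k=\operatorname{tr}Y_k\le\Gamma(1+s/n)p+\theta^9\sqrt{pn}.
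$$
Hence
$$
\min\{1,t_k\}\le\frac{s+nt_k}{s+n}\le\Gamma\psi^2+\theta^9\psi ,\tag{4.7}
$$
and in particular
$$
g_k\ge r_k\max\Big\{\frac1{\sqrt n},\ \frac{s}{(\Gamma+1)(n+s)}\Big\}.\tag{4.8}
$$

Suppose $r_k>0$. If $g_k^2<r_k^2/2$, then $t_k\ge\rho_k/\sqrt2$, and (4.7) gives $c\rho_k\le\Gamma\psi^2+\theta^9\psi$. Otherwise $r_k/g_k\le\sqrt2$. In both cases
$$
\frac{r_k}{g_k}\le w(\rho_k),\qquad\text{where }w(\rho)=C\rho^{-1/2}+\min\{\sqrt n,\ C\theta^9/\rho\}.\tag{4.9}
$$
By (4.6), $g_k^2\le4r_k(r_k-r_{k+1})$. Since $w$ is decreasing,
$$
g_k\le4\sqrt n\int_{\rho_{k+1}}^{\rho_k}w(\rho)\,d\rho .\tag{4.10}
$$
This also holds if $r_k=0$.

*Step 3: every index is good.* By (4.5), the indices up to $K+1$ are good. On $(0,2\Gamma]$ we have $w(\rho)\le C/\rho$. So (4.6) and (4.9) give $\rho_{k+1}^2\le\rho_k^2-c\rho_k^4$ for $k\le K$. It follows that $\rho_{K+1}\le CK^{-1/2}\le C\theta^{18}$.

Suppose that $k>K$ and that $1,\dots,k$ are good. By (4.10),
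$$
\sum_{j=K+1}^kg_j\le4\sqrt n\int_0^{C\theta^{18}}w(\rho)\,d\rho\le C\theta^9\sqrt n\log n .
$$
Together with (4.5) and (4.6), this gives
$$
\sum_{j=0}^k\xi_j\le C\theta^{10}\sqrt n\log n\le\theta^9\sqrt n,\qquad
\|X_{k+1}-X_1\|_2\le C\theta^9\sqrt n\log n\le h .
$$
Thus $k+1$ is good.

Inequalities (4.6) and (4.8) therefore hold for all $k$, which proves (4.1). The steps are then geometrically summable, and the limit is a solution. □

### 4.3. Convergence from the random start.

We can now prove the main result.

THEOREM 4.3. *Fix $\beta<5/9$. With overwhelming probability, the following holds for every list $\lambda_1\ge\dots\ge\lambda_n$ satisfying*
$$
\sum_{a\ge2}(\lambda_a-\mu_a)^2\le n^{2\beta},\qquad\lambda_1\ge\mu_1-n^\beta .\tag{4.11}
$$
*The SNIEP is solvable if and only if $s\ge0$. In that case every run with $Y_0=Y$ converges to a solution and satisfies (4.1), with $c$ depending only on $\varphi$.*

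*Proof.* We may assume $\beta\ge1/2$ and $s\ge0$. Put
$$
R=n^\beta,\qquad\zeta=\sqrt{R/n},\qquad\kappa=(5-9\beta)/2000,\qquad d_a=\lambda_a-\mu_a .
$$
We verify the hypotheses of Theorem 4.2 with $\Omega=\Omega_{\theta^3}$. All estimates are simultaneous in $\lambda$. Almost surely $Y$ has simple spectrum, so
$$
X_1=Y+d_1u_1u_1^T+B,\qquad B=\sum_{a\ge2}d_au_au_a^T .
$$

*Step 1: $\|B^\circ\|_{\max}\prec\zeta$.* For $a\ge2$, let $\lambda_a'$ be the point of $[\mu_n-\sqrt n,\mu_2+\sqrt n]$ nearest to $\lambda_a$. It differs from $\lambda_a$ only if $|d_a|>\sqrt n$, and then by at most $|d_a|$. Thus $\sum|\lambda_a-\lambda_a'|\le R^2/\sqrt n$. By Lemma 3.3 with $|J|=1$, these differences contribute $O_\prec(R^2n^{-3/2})=O_\prec(\zeta)$.

The sequence $d_a'=\lambda_a'-\mu_a$ has norm at most $R$. It is a difference of two monotone sequences with range $O(\sqrt n)$, so its total variation is $O(\sqrt n)$. Partition $\{2,\dots,n\}$ into intervals $J$ with $R\le|J|\le3R$. Cauchy–Schwarz gives
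$$
\sum_J\min_{a\in J}|d_a'|\le\sqrt{n/R}\,\cdot R/\sqrt R=\sqrt n .
$$
On each $J$, expand $d'$ in its increments, starting from an index where $|d_a'|$ is least. This writes $d'$ as a combination of indicators of intervals of length at most $3R$, with coefficients of total modulus $O(\sqrt n)$. By Lemma 3.3, its contribution is $O_\prec(\sqrt n\sqrt R/n)=O_\prec(\zeta)$.

*Step 2: (H1) and (H2).* Taking traces gives $|d_1|\le s+Cn+\sqrt nR$. By (3.3) and Step 1,
$$
(X_1)_{ii}=\frac sn+Y^\circ_{ii}+d_1\Big(u_1(i)^2-\frac1n\Big)+B^\circ_{ii}=(1+o(1))\frac sn+O(1).
$$
This proves the diagonal bounds in (H1).

Since $d_1\ge-R$ and $0<u_1(i)\le2/\sqrt n$, we also have
$$
(X_1)_{ij}\ge Y_{ij}-n^\kappa\zeta\qquad(i\ne j).
$$
As $\zeta\le n^{-2/9}$ and $Y_{ij}\ge c\theta^6$ outside $\Omega$, (H2) follows.

The same inequality shows that the off-diagonal part $S$ of $N_1$ is supported in $\Omega_\eta$, where $\eta=n^\kappa\zeta^{1/2}$. This $\eta$ is in the range of section 3.2. Put $D=B+\min\{d_1,0\}u_1u_1^T$. Then $X_1-D$ is entrywise nonnegative and $\|D\|\le2R$. Lemmas 2.2(b) and 3.2(a) give
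$$
\|S\|^2=-\langle S,X_1\rangle\le-\langle S,D\rangle\prec\sqrt\eta\,R\,\|S\| .
$$
Since $\sqrt\eta R=n^{\kappa/2+(9\beta-1)/8}\le\theta^{249}\sqrt n$, this completes (H1).

*Step 3: (H3) and (H4).* We claim that
$$
\mu_a-\mu_b\le2(\lambda_a-\lambda_b)+n^{1/3}\qquad(a<b).\tag{4.12}
$$
For $a=1$ this follows from $\lambda_1-\lambda_b\ge\mu_1-\mu_b-2R$ and $\mu_1-\mu_b\ge cn$.

Let $a\ge2$ and $\ell=\lceil\sqrt n\rceil$. By (3.2), $\mu_j-\mu_{j'}\prec n^{1/6}$ whenever $2\le j\le j'\le j+2\ell$. This settles the case $b-a\le2\ell$. Otherwise, by (4.11), we can choose $a'\in[a,a+\ell)$ and $b'\in(b-\ell,b]$ with $|d_{a'}|,|d_{b'}|\le R/\sqrt\ell\le n^{11/36}$. Then
$$
\mu_a-\mu_b\le\lambda_{a'}-\lambda_{b'}+2n^{11/36}+O_\prec(n^{1/6}),
$$
and the ordering of $\lambda$ gives (4.12).

The matrices $X_1$ and $Y$ share the eigenvectors $u_a$. Comparing the weights in Definition 2.1 by means of (4.12), we obtain
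$$
|S|_{X_1,h'}\le3|S|_{Y,h'}\qquad\text{for all }S\text{ and all }h'\ge n^{1/3}.
$$
For (H3), split $S$ into its off-diagonal and diagonal parts, and apply the two parts of Lemma 3.2 with $\eta=\theta^3$. This gives $|S|_{X_1,h}\prec\theta^{3/2}\|S\|$. For (H4), apply Lemma 3.2(b) with $\eta=n^{-1/6}$, and note that $100\kappa<1/12$. □

REMARK 4.4. Some restriction on the starting point is necessary. The lists in (4.11) have negative members, so $\Lambda$ is an infeasible fixed point [9, section 5.1].

### 4.4. Further consequences.

Part (a) of the next result includes the test problems of [9, Table 6.1]. It gives an asymptotic explanation for the decrease in iteration counts discussed in [9, Remark 6.1].

COROLLARY 4.5. *Let $A\in\mathcal S^n$ have independent entries on and above the diagonal, drawn from a fixed bounded nonnegative law with mean $m_A$ and standard deviation $\sigma_A>0$. Start the algorithm at $Y_0=Y$. The following statements have overwhelming probability.*

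(a) *If $(m_A,\sigma_A)=(m,\sigma)$ and $\lambda=\lambda(A)$, then every run converges to a solution and $r_k\le n^{-(2k-1)/12}$. Any tolerance $\epsilon\in(0,1)$ is met within $2+6\log(1/\epsilon)/\log n$ iterations.*

(b) *If $m_A/\sigma_A\ge m/\sigma$, and $\lambda$ is the spectrum of $A$ or of $A$ with its diagonal set to zero, then every run converges linearly to a solution.*

*Proof.* Since $n\sum_a(\gamma_{a-1}-\gamma_a)^2\le C$, estimates (3.2) and (3.4) give $\|\lambda(A)-\mu\|\prec1$ in case (a). Apply Theorem 4.1 with $\beta=\varepsilon=1/200$.

Multiplying $\lambda$ by a positive number multiplies all the $X_k$ by that number. So in (b) we may assume $\sigma_A=\sigma$ and $m_A\ge m$. Deleting the diagonal moves the spectrum by $O(\sqrt n)$. Hence (3.2) and (3.4) give (4.11) with $\beta=0.55$. □

The ratio $m/\sigma$ tends to zero for $\varphi(u)=u/j+u^j$ as $j\to\infty$. With a suitable $\varphi$, part (b) therefore covers the adjacency spectra of Erdős–Rényi graphs of any fixed density in $(0,1)$.

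Finally, no assumption on the shape of the spectrum is needed when $\lambda_1$ and $s$ are large enough.

PROPOSITION 4.6. *Fix $\varepsilon>0$ and let $Y_0=Y$. With overwhelming probability, $X_1$ is already a solution for every ordered list with*
$$
\min\{\lambda_1,s\}\ge n^\varepsilon Q,\qquad\text{where }Q=\Big(\sum_{a\ge2}\lambda_a^2\Big)^{1/2}.
$$

*Proof.* Apply summation by parts separately to the positive and negative members of $\lambda_2,\dots,\lambda_n$, each taken in order of decreasing modulus. Lemma 3.3 and Cauchy–Schwarz give
$$
\Big\|\Big(\sum_{a\ge2}\lambda_au_au_a^T\Big)^\circ\Big\|_{\max}\prec\frac Qn\Big(\sum_{j=1}^n(\sqrt j-\sqrt{j-1})^2\Big)^{1/2}\prec\frac Qn .
$$
By (3.3), the off-diagonal entries of $X_1$ are $(1+o(1))\lambda_1/n+O_\prec(Q/n)$. The diagonal entries are $s/n+O_\prec(\lambda_1n^{-3/2}+Q/n)$. As $\lambda_1\le s+\sqrt nQ$, all entries are nonnegative. □

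## 5. Conclusion.

For lists satisfying (4.11) with $s\ge0$, the subsequential convergence to a fixed point proved in [9] has been strengthened to linear convergence of the whole sequence to a solution, with overwhelming probability over the random start. The results are asymptotic and give no useful threshold for $n$. We do not claim that the exponent $5/9$ is optimal, and the Schur-based algorithm of [9] for nonsymmetric matrices is not covered.

## REFERENCES

[1] E. J. Candès and B. Recht, *Exact matrix completion via convex optimization*, Found. Comput. Math., 9 (2009), pp. 717–772.

[2] D. L. Donoho and P. B. Stark, *Uncertainty principles and signal recovery*, SIAM J. Appl. Math., 49 (1989), pp. 906–931.

[3] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Transversality and alternating projections for nonconvex sets*, Found. Comput. Math., 15 (2015), pp. 1637–1651.

[4] L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, *Spectral statistics of Erdős–Rényi graphs I: Local semicircle law*, Ann. Probab., 41 (2013), pp. 2279–2375.

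[5] Z. Fan, C. Mao, Y. Wu, and J. Xu, *Spectral graph matching and regularized quadratic relaxations II: Erdős–Rényi graphs and universality*, Found. Comput. Math., 23 (2023).

[6] A. S. Lewis, D. R. Luke, and J. Malick, *Local linear convergence for alternating and averaged nonconvex projections*, Found. Comput. Math., 9 (2009), pp. 485–513.

[7] D. Noll, *Alternating projections with applications to Gerchberg–Saxton error reduction*, arXiv:2104.02161, 2021.

[8] D. Noll and A. Rondepierre, *On local convergence of the method of alternating projections*, Found. Comput. Math., 16 (2016), pp. 425–455.

[9] R. Orsi, *Numerical methods for solving inverse eigenvalue problems for nonnegative matrices*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 190–212.

[10] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[11] I. Waldspurger, *Phase retrieval with random Gaussian sensing vectors by alternating projections*, arXiv:1609.03088, 2016.

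[12] T. Zhang, *Phase retrieval by alternating minimization with random initialization*, arXiv:1812.01255, 2018.

[13] Z. Zhao, T.-T. Yao, Z.-J. Bai, and X.-Q. Jin, *A Riemannian inexact Newton dogleg method for constructing a symmetric nonnegative matrix with prescribed spectrum*, arXiv:2110.15749, 2021.

[14] Z. Zhu and X. Li, *Convergence analysis of alternating projection method for nonconvex sets*, arXiv:1802.03889, 2018.
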